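\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{{\bm{\delta}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\allowdisplaybreaks[3]

\title{Limits of greedy space-time refinement for tracking the boundaries
of planar reachable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rieger and Wawryk track the boundaries of reachable sets on greedily refined
space-time grids and ask for bounds on the performance of this method.
We show that it can have a worse order of complexity than uniform refinement.
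For one planar Lipschitz inclusion with an initial set of infinite length,
and with error thresholds halved in every round, it computes at least
$c\eps^{-22/5}$ grid points to reach the a priori error bound $\eps$,
while uniform grids need $O(\eps^{-4}\log(1/\eps))$.
We also prove a sharp bound on the estimated cost added by one round of
refinement in the plane.
The worst-case loss is a factor of order $\eps^{-4/5}$,
and a change of the selection rule removes it from the bound.
\end{abstract}

\textbf{Mathematics Subject Classification:} 93B03, 65L50, 65Y20.

\textbf{Keywords:} Reachable sets; Boundary tracking; Greedy refinement;
Lower bounds; Euler's method.

\section{Introduction}

Euler's method approximates the reachable sets of a nonlinear control system
by subsets of a grid \cite{Beyn}.
The mesh size is tied to the square of the time step,
so the number of grid points grows quickly as the tolerance decreases.

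\medskip

Two remedies concern us here.
Rieger \cite{Rieger} propagates only a few layers of points around the boundary
of the discrete set.
Rieger and Wawryk \cite{RW:Euler} let the time step and the mesh size vary
in time, and they repeatedly bisect the interval that promises the largest
reduction of the error bound per unit of estimated cost.
In \cite{RW}, they combine both ideas.
They prove that the resulting adaptive method terminates, observe that it is
the fastest of four methods in two planar experiments,
and leave bounds on its performance as an open problem \cite[Section 8]{RW}.
We are not aware of any such bound in the later literature.

In other areas, adaptivity is better understood.
Good meshes equidistribute a local error density \cite{deBoor},
and adaptive methods with optimality guarantees are available for
ordinary differential equations \cite{Moon} and in space-time \cite{Feischl}.
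In tree approximation, plain greedy refinement can fail to be near-optimal,
and Binev and DeVore \cite{Binev} repair it by modifying the indicator.
For reachable sets, lower bounds are known for sampling methods \cite{Liu}.
None of these results covers the method from \cite{RW}, in which the benefit
and the price of a bisection depend on the neighboring intervals,
and prices are learned from earlier computations.

\medskip

In this paper, we show that the termination theorem of \cite{RW} cannot be
strengthened to near-optimality, or even to the guarantee that adaptivity
preserves the order of complexity of uniform refinement.
We then determine which guarantee does hold for the estimated cost.
We work in the plane and, as in \cite{RW}, measure accuracy by the a priori
error bound.

\medskip

Sections \ref{sec:notation} and \ref{sec:method} fix the notation, recall the
method and identify the obstruction.
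The error bound charges a penalty for every passage to a coarser grid.
When an interval inside a run of equal intervals is bisected,
this penalty cancels the gain to leading order.
This does not happen in the earlier method, where every subdivision removes
at least half of the local error \cite[Lemma 4.2]{RW:Euler}.

\medskip

In Section \ref{sec:upper}, we bound the estimated cost added by one round of
refinement with tolerance $\eps$.
Up to an absolute constant, it is at most the cost of equidistribution times
$\min\{U,(e^T-1)/\eps\}^{4/5}$, where $T$ is the normalized time horizon and
$U\ge1$ measures how far the cost profile is from being unimodal.
A modified selection rule satisfies the same bound without this factor.
In Section \ref{sec:blocked}, we prove that for the original rule,
the factor is sharp.

\medskip

Our main result is Theorem \ref{thm:main} in Section \ref{sec:example}.
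It concerns the exact number of grid points computed by the complete method,
with its own cost estimates and the thresholds $\eps_\ell=2^{-\ell}$.
For a fixed inclusion with a piecewise affine right-hand side, a comb-shaped
initial set and a short time horizon, this number is at least of order
$\eps^{-22/5}$, compared with $O(\eps^{-4}\log(1/\eps))$ on uniform grids.

\section{Notation}\label{sec:notation}

We use the maximum norm on $\R^2$, and $B_r(A)$ is the closed
$r$-neighborhood of $A$.
Ranges of indices are written as intervals, and $\ind{\cdot}$ equals $1$ if the
enclosed statement is true and $0$ otherwise.
For a subset $M$ of the grid $\Delta_\rho:=\rho\Z^2$, we set
\[D(M):=\{x\in\Delta_\rho:B_{2\rho}(x)\ \text{meets both}\ M\ \text{and}\
\Delta_\rho\setminus M\}.\]
This is the union of the four disjoint boundary layers $\partial^j_\rho M$,
$j\in[-1,2]$, from \cite[Definition 4.1]{RW}.
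Clearly,
\begin{equation}\label{subadditive}
D(M\cup M')\subset D(M)\cup D(M').
\end{equation}
We write $a\lesssim b$ if $a\le cb$ for a constant $c>0$, and $a\asymp b$ if
$a\lesssim b\lesssim a$.
These constants and those in $O(\cdot)$ are absolute unless stated otherwise.

\section{Adaptive boundary tracking in the plane}\label{sec:method}

Consider the inclusion
\begin{equation}\label{ODI}
\dot x(t)\in F(x(t))\ \text{for a.e.}\ t\in(0,T),\quad x(0)\in X_0\subset\R^2,
\end{equation}
where $X_0$ is compact and path-connected, and $F$ is $L$-Lipschitz,
bounded by $P$, and has nonempty convex compact values.
Multiplying time by $L$, and lengths and tolerances by $2L/P$,
does not affect the decisions of the method.
We therefore assume throughout that $L=1$ and $P=2$.
We take $d_R=d_F=1$ for the dimension parameters of \cite[Section 6.1]{RW}.
These are their values in the plane unless all reachable sets,
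or all velocity sets on them, are points.

\subsection{The method}

A \emph{discretization} is a tuple $\de=(h_0;h_1,\ldots,h_n)$ of numbers in
$(0,\frac14]$ whose ratios are powers of two, with $h_1+\ldots+h_n=T$.
It determines nodes $t_k=h_1+\ldots+h_k$, intervals $I_k=[t_{k-1},t_k]$
and mesh sizes $\rho_k=4h_k^2$.
The entry $h_0$ only encodes $\rho_0$.
These are the admissible discretizations of \cite[Definition 5.1]{RW}.

With $\alpha_k:=(1+h_{k+1})\rho_k/2$ and $\tilde\rho_k:=\min(\rho_k,\rho_{k+1})$,
let
\[\Phi_k(x):=B_{\alpha_k}(x+h_{k+1}F(x))\cap\Delta_{\tilde\rho_k}.\]
The discrete reachable sets are $M_0=B_{\rho_0/2}(X_0)\cap\Delta_{\rho_0}$ and
\begin{equation}\label{recursion}
M_{k+1}=\begin{cases}\Phi_k(M_k),&\rho_{k+1}\le\rho_k,\\
B_{\rho_{k+1}/2}(\Phi_k(M_k))\cap\Delta_{\rho_{k+1}},&\rho_{k+1}>\rho_k.
\end{cases}
\end{equation}
We abbreviate
\[w(t):=e^{T-t},\quad
\varphi(h):=(1+h)^2\tfrac{1-e^{-h}}{h},\quad
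s(h):=(1+h)\big(\tfrac{1+h}{1-h}+6\big).\]
By \cite[Theorem 4.7]{RW}, the Hausdorff error of each $M_k$ is at most
\begin{equation}\label{def:E}\begin{aligned}
E(\de):=2w(0)h_0^2+2\sum_{k=1}^nw(t_k)\Big(&h_k(e^{h_k}-1)
+e^{h_k}\varphi(h_k)h_{k-1}^2\\
&+h_k^2\,\ind{h_{k-1}<h_k}\Big).
\end{aligned}\end{equation}
The last term is the penalty for coarsening the grid.
Note that
\begin{equation}\label{E:size}
2\sum_{k=0}^nw(t_k)h_k^2\le E(\de)\lesssim\sum_{k=0}^nw(t_k)h_k^2.
\end{equation}

Boundary tracking carries out \eqref{recursion} using only the points of $D(M_k)$.
Its \emph{exact cost} is $\hat C(\de)=\sum_{k=0}^{n-1}\hat C_k$, where $\hat C_k$
counts the grid points computed in step $k$, see
\cite[Section 6.1 and Algorithm 1]{RW}.
We need this number only when all values of $F$ have empty interior.
They then coincide with their boundaries, and the count reduces to
\[\hat C_k=\sum_{x\in D(M_k)}\#\Phi_k(x).\]
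After a computation, the method records the numbers
\begin{equation}\label{surrogates}
\hat v_{R,k}:=\tfrac14\rho_k\#D(M_k),\quad
\hat v_k:=\frac{\tilde\rho_k^2\,\hat C_k}{s(h_{k+1})h_{k+1}},\quad
\hat v_{F,k}:=\frac{\hat v_k}{\hat v_{R,k}},
\end{equation}
the first for $k\in[0,n]$ and the others for $k\in[0,n-1]$,
and sets $\hat v_{F,n}:=\hat v_{F,n-1}$.
The \emph{cost profile} $v$ of $\de$ is the product of the linear splines
that interpolate $(\hat v_{R,k})_k$ and $(\hat v_{F,k})_k$ at the nodes.
Given a positive function $v$, the \emph{estimated cost} of any discretization is
\begin{equation}\label{def:C}
C(\de;v):=\frac1{16}\sum_{k=0}^{n-1}
\frac{v(t_k)s(h_{k+1})h_{k+1}}{\min(h_k,h_{k+1})^4}
\gtrsim\sum_{k=0}^{n-1}\frac{v(t_k)}{\min(h_k,h_{k+1})^3}.
\end{equation}

Subdividing at $k\ge1$ bisects $I_k$, and subdividing at $k=0$ halves $h_0$.
We call the result $\psi[\de;k]$ and write
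\[g_k:=\frac{E(\de)-E(\psi[\de;k])}{2w(t_k)},\quad
c_k:=C(\psi[\de;k];v)-C(\de;v).\]
The \emph{subdivision scheme} \cite[Algorithm 3]{RW} receives $\de$, $v$ and $\eps$,
and repeats the following step while $E(\de)>\eps$:
\begin{itemize}
\item[i)] If all $c_k$ are positive, it subdivides at an index that maximizes
the ratio $r_k:=w(t_k)g_k/c_k$.
\item[ii)] Otherwise, it subdivides at an index that minimizes $c_k$.
\end{itemize}
Ties may be broken arbitrarily.
The \emph{adaptive method} \cite[Algorithm 4]{RW} receives thresholds
$\eps_1>\ldots>\eps_{\ell_{\max}}$ and starts from the uniform discretization
$\de^{(0)}$ with $\lceil4T\rceil$ intervals, where uniform means
$h_0=\ldots=h_n$.
In round $\ell$, it performs boundary tracking with $\de^{(\ell)}$ and obtains the
cost profile $v^{(\ell)}$.
If $\ell<\ell_{\max}$, it then computes $\de^{(\ell+1)}$ by applying the
subdivision scheme to $\de^{(\ell)}$, $v^{(\ell)}$ and $\eps_{\ell+1}$.

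\subsection{The effect of a single subdivision}

Let $h=h_k$.
Subtracting the terms of \eqref{def:E} that change gives
\begin{equation}\label{g}
g_k=(A+A^++A^-)h^2+e^h\big(\varphi(h)-\varphi(h/2)\big)h_{k-1}^2
\end{equation}
with
\begin{align*}
A&:=\tfrac{e^h-1}{2h}-\tfrac14e^{h/2}\varphi(h/2),\\
A^+&:=\tfrac34\varphi(h_{k+1})-e^{-h}\ind{h_{k+1}=h},\\
A^-&:=\ind{h_{k-1}<h}-\tfrac14e^{h/2}\ind{h_{k-1}<h/2},
\end{align*}
except that $A^+:=0$ for $k=n$, and $A:=\frac34$, $A^-:=0$, $h_{-1}:=0$ for $k=0$.
In the same way, \eqref{def:C} gives
\begin{equation}\label{c}\begin{aligned}
16c_k={}&b\,v(t_{k-1})+8s(h/2)v(t_k-h/2)h^{-3}\\
&+15s(h_{k+1})v(t_k)h_{k+1}h^{-4}\,\ind{h_{k+1}\ge h},
\end{aligned}\end{equation}
where $b=(8s(h/2)-s(h))h^{-3}$ if $h_{k-1}\ge h$, and $b<0$ otherwise.
The first two terms are absent for $k=0$, and the last one is absent for $k=n$.
The function $s$ is increasing, with $7\le s(h)\le10$ and $s(h)=7+O(h)$.

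\begin{definition}
An index $k$ is blocked if $k\in[1,n-1]$ and $h_{k-1}\ge h_k=h_{k+1}$.
\end{definition}

The lower bound in \eqref{g:all} appears in \cite[Section 6.2]{RW}.
What matters here is that it is attained when $h_{k-1}=h_k=h_{k+1}$.

\begin{lemma}\label{lem:g}
For every discretization and every $k\in[0,n]$, we have
\begin{align}
&h_k^3\lesssim g_k\lesssim h_k^2+h_kh_{k-1}^2,\label{g:all}\\
&g_k\gtrsim h_k^2\quad\text{if $k$ is not blocked},\label{g:free}\\
&g_k\lesssim h_kh_{k-1}^2\quad\text{if $k$ is blocked}.\label{g:blocked}
\end{align}
\end{lemma}

\begin{proof}
Since $\varphi(h)=(1+h)^2\int_0^1e^{-hu}du$, the derivative of $\log\varphi$
lies in $[1,2]$ on $[0,\frac14]$.
Hence $e^h\le\varphi(h)\le e^{2h}$, and the last term in \eqref{g} is
nonnegative and $O(hh_{k-1}^2)$.
For $k=0$, we have $\frac12\le A+A^+\lesssim1$.
Now let $k\ge1$.
Using $e^{3h/2}\le1+2h$, we obtain
\begin{equation}\label{A}
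\tfrac14-\tfrac h2\le A\le\tfrac14+O(h).
\end{equation}
If $k<n$ and $h_{k+1}\ne h$, then $\frac34\le A^+\lesssim1$.
If $h_{k+1}=h$, then $-\frac14+\frac34h\le A^+\le-\frac14+O(h)$,
so that $h/4\le A+A^+\lesssim h$.
Finally, $A^-=0$ if $h_{k-1}\ge h$, and $\frac12\le A^-\le1$ otherwise.
All three statements follow.
\end{proof}

\section{An upper bound for the subdivision scheme}\label{sec:upper}

In this section, $\de^\circ$ is any discretization, and $v$ is a product of two
positive linear splines on its nodes.
We define
\[J(v):=\Big(\int_0^Tv^{1/5}w^{4/5}dt\Big)^5,\quad
U(v):=\max_{t\in[0,T]}\frac{\min\{\max_{[0,t]}f,\ \max_{[t,T]}f\}}{f(t)},\]
where $f:=v/w$.
We have $U(v)=1$ if $f$ is monotone, or first increases and then decreases.
The number $U(v)$ is large if $f$ has a deep valley between two peaks.

\medskip

Let $\mathcal I$ consist of the intervals of $\de^\circ$ and all intervals obtained
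from them by repeated bisection.
For $I\in\mathcal I$, set
\[V(I):=\max_Iv,\quad W(I):=\max_Iw,\quad y(I):=\frac{V(I)}{W(I)|I|^5},\]
and $\mu(I):=\int_Iv^{1/5}w^{4/5}dt$.
Both factors of $v$ are positive and affine on $I$.
Hence $v\ge V(I)/4$ at the midpoint of $I$, and $v\ge V(I)/16$ on its middle half.
This yields
\begin{align}
&\mu(I)\asymp|I|V(I)^{1/5}W(I)^{4/5}=W(I)|I|^2y(I)^{1/5},\label{mu}\\
&y(I')\ge8y(I)\quad\text{for both halves $I'$ of $I$}.\label{y:grows}
\end{align}

The usual equidistribution argument, see \cite{deBoor,Moon},
provides the benchmark $J(v)\eps^{-4}$.

\begin{proposition}\label{prop:lower}
If $\de$ arises from $\de^\circ$ by subdivisions, and every interval of $\de^\circ$
has been bisected, then $C(\de;v)\gtrsim J(v)E(\de)^{-4}$.
\end{proposition}

\begin{proof}
One endpoint of $I_k$ is the midpoint of its parent.
It is an interior node with $v\ge V(I_k)/4$, so \eqref{def:C} gives
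$C(\de;v)\gtrsim\sum_kV(I_k)h_k^{-3}$.
By H\"older's inequality and \eqref{E:size},
\[J(v)^{1/5}\le\sum_{k=1}^n\big(V(I_k)h_k^{-3}\big)^{1/5}\big(W(I_k)h_k^2\big)^{4/5}
\lesssim C(\de;v)^{1/5}E(\de)^{4/5}.\qedhere\]
\end{proof}

In the next two lemmas, $\de$ arises from $\de^\circ$ by subdivisions,
all $c_k$ are positive, and $r:=\max_kr_k$.
By \eqref{c}, the inequality $c_0>0$ forces $h_0\le h_1$.
We call $j\in[1,n]$ \emph{rising} if $j<n$ and $h_{j+1}>h_j$.

\begin{lemma}\label{lem:compare}
If $j\in[1,n]$ is not rising, then $c_j\lesssim W(I_j)h_j^2y(I_j)$ and
$r\gtrsim h_j/y(I_j)$.
If, in addition, $j=1$ or $j$ is not blocked, then $r\gtrsim1/y(I_j)$.
\end{lemma}

\begin{proof}
By \eqref{c}, we have $c_j\lesssim V(I_j)h_j^{-3}=W(I_j)h_j^2y(I_j)$.
The claims now follow from $r\ge r_j$ and Lemma \ref{lem:g}, except for the last one
when $j=1$ is blocked.
In that case $h_0=h_1$, so $c_0\lesssim V(I_1)h_1^{-3}$ and $g_0\gtrsim h_1^2$,
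and we use $r\ge r_0$.
\end{proof}

As long as the tolerance is not met, some subdivision has a good ratio.
We abbreviate
\begin{equation}\label{Q}
Q:=\min\Big\{U(v),\frac{e^T-1}{\eps}\Big\}
\quad\text{and}\quad\lambda:=\frac{\eps^5}{QJ(v)}.
\end{equation}

\begin{lemma}\label{lem:ratio}
If $E(\de)>\eps$, then $r\gtrsim\lambda$.
\end{lemma}

\begin{proof}
By \eqref{E:size} and $h_0\le h_1$, we have
$G:=\sum_{k=1}^nw(t_k)h_k^2\gtrsim\eps$.
Comparing each rising index with its successor shows that the rising indices
contribute at most $e^{1/4}G/4\le G/3$ to this sum.
By \eqref{mu}, the indices with $y(I_k)>Y$ contribute
$O(J(v)^{1/5}Y^{-1/5})$, which is at most $G/3$ for a suitable
$Y\asymp J(v)\eps^{-5}$.
The set $S$ of the remaining indices therefore satisfies
$\sum_{k\in S}w(t_k)h_k^2\gtrsim\eps$.

Since $\sum_{k=1}^nw(t_k)h_k\le e^T-1$, some $k\in S$ has
$h_k\gtrsim\eps/(e^T-1)$, and Lemma \ref{lem:compare} gives
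$r\gtrsim\eps/((e^T-1)Y)$.
It remains to show that $r\gtrsim1/(U(v)Y)$.
Take $t\in I_k$, so that $f(t)\lesssim Yh_k^5$.
By the definition of $U(v)$, one of the following cases occurs.

\textit{Case 1:} We have $f\le U(v)f(t)$ on $[t,T]$.
Let $j$ be the last index that maximizes $h_j$ over $[k,n]$.
It is neither rising nor blocked.

\textit{Case 2:} We have $f\le U(v)f(t)$ on $[0,t]$.
Let $j$ be the first index that maximizes $h_j$ over $[1,k]$.
It is not rising, because $k$ is not, and it is not blocked unless $j=1$.

In both cases, $h_j\ge h_k$ implies $y(I_j)\lesssim U(v)Y$,
and Lemma \ref{lem:compare} applies.
\end{proof}

Now we add up the cost of all steps.
The summation over dyadic levels is of a kind that is standard in
adaptive approximation, see \cite{Birman}.

\begin{theorem}\label{thm:upper}
Let $v$ be a product of two positive linear splines on the nodes of $\de^\circ$,
and let $\eps>0$.
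Then the subdivision scheme returns a discretization $\de$ with $E(\de)\le\eps$ and
\begin{equation}\label{upper}
C(\de;v)-C(\de^\circ;v)\lesssim
\min\Big\{U(v),\frac{e^T-1}{\eps}\Big\}^{4/5}J(v)\,\eps^{-4}.
\end{equation}
\end{theorem}

\begin{proof}
Give each $I\in\mathcal I$ the budget $\beta(I):=W(I)|I|^2\min\{y(I),1/\lambda\}$.
By \eqref{mu}, and because \eqref{y:grows} bounds the inner sum below by two
geometric series,
\begin{align*}
\sum_{I\in\mathcal I}\beta(I)
&\lesssim\int_0^Tv^{1/5}w^{4/5}\sum_{I\ni t}
\min\{y(I)^{4/5},y(I)^{-1/5}/\lambda\}\,dt\\
&\lesssim J(v)^{1/5}\lambda^{-4/5}=Q^{4/5}J(v)\eps^{-4}.
\end{align*}
Steps of type ii) do not increase $C$.
We charge the cost $c_k=w(t_k)g_k/r$ of each step of type i) to an interval,
in such a way that $I$ receives $O(\beta(I))$ in total.
Lemma \ref{lem:ratio} gives $r\gtrsim\lambda$ in all these steps.

\medskip

\textit{Case 1:} Let $h_{k-1}^2>h_k$.
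Then $h_{k-1}>h_k$, so $k\ge2$, and $k-1$ is neither rising nor blocked.
By \eqref{g:all} and Lemma \ref{lem:compare}, we have
$c_k\lesssim h_k\beta(I_{k-1})$, and we charge $I_{k-1}$.
The intervals $I_k$ that charge a given $I$ in this way have a common left
endpoint, so their lengths are distinct and add up to at most $\frac12$.

\textit{Case 2:} Let $h_{k-1}^2\le h_k$, so that $g_k\lesssim h_k^2$.
Let $j\ge\max(k,1)$ be the first index that is not rising.
We claim that
\begin{equation}\label{charge}
c_k\lesssim(h_k/h_j)^2\beta(I_j).
\end{equation}
For $j=k$, this follows from $r\gtrsim\lambda$ and the bound on $c_j$ in
Lemma \ref{lem:compare}.
For $j>k$, we have $h_k\le h_{k+1}<\ldots<h_j$.
Hence $t_{j-1}-t_k\le h_j$ and $w(t_k)\lesssim W(I_j)$.
Moreover, $j=1$ or $h_{j-1}<h_j$, so $r\gtrsim1/y(I_j)$, and
\eqref{charge} follows again.

We charge $I_j$.
For given $I\in\mathcal I$ and $m\ge0$, the intervals of length $2^{-m}|I|$ that
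charge $I$ have disjoint interiors and lie in an interval of length $3|I|$.
Each is bisected at most once, and at most one step has $k=0$ and
$h_0=2^{-m}|I|$.
The total charge is thus at most a constant times
$\sum_m(3\cdot2^m+1)4^{-m}\beta(I)\lesssim\beta(I)$.

\medskip

This proves \eqref{upper} for every intermediate discretization.
By \eqref{def:C}, the numbers $n$ and $1/h_0$ remain bounded,
so the scheme terminates.
\end{proof}

The factor $Q^{4/5}$ disappears if the indicator ignores the cancellation at
blocked indices.
Changing the indicator while keeping the error is in the spirit of \cite{Binev}.

\begin{corollary}\label{cor:repair}
If step i) maximizes $w(t_k)h_k^2/c_k$ instead of $w(t_k)g_k/c_k$, then
Theorem \ref{thm:upper} holds with the right-hand side $J(v)\eps^{-4}$.
\end{corollary}

\begin{proof}
Replace $g_k$ by $h_k^2$ in the proofs above.
Lemma \ref{lem:compare} then gives $r\gtrsim1/y(I_j)$ for every $j$ that is not
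rising, so Lemma \ref{lem:ratio} holds with $Q=1$.
The charging argument is unchanged.
\end{proof}

\section{Blocked refinement}\label{sec:blocked}

We now let $v$ have a peak at $t=0$ and a lower one at $t=T/2$.
Then every new level of refinement starts at $t=T$ and spreads to the left.
To reach the cheap region between the peaks, it has to pass the second peak,
and the scheme refines the region near $T$ far too much before it pays for that.

\begin{definition}
A discretization is descending if $2h_1\ge h_0\ge h_1\ge\ldots\ge h_n$.
For $\tau\in[t_{k-1},t_k)$, we write $h(\tau):=h_k$.
\end{definition}

By \eqref{E:size}, a descending discretization with the node $T/2$ satisfies
\begin{equation}\label{E:descending}
E(\de)\ge T\,h(T/2).
\end{equation}

\begin{lemma}\label{lem:barrier}
There is an absolute constant $\gamma\in(0,\frac14]$ with the following property.
Let $T\le\gamma$, let $\de$ be descending with $n\ge2$, and let $v$ be positive
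and continuous with
\begin{equation}\label{hyp}
\max_{[0,T]}v\le\tfrac74v(0),\quad
\max_{[T/2,T]}v\le\tfrac14v(0),\quad
h_1\max_{[0,T]}v\le\gamma\min_{[0,T]}v.
\end{equation}
If the subdivision scheme selects $k$, then $\psi[\de;k]$ is descending.
If $k\ge1$, then every node $\tau<T$ of $\de$ satisfies
\begin{equation}\label{greedy}
h(\tau)^5\lesssim(h_k^5+h_k^4h_1^2)\,\frac{\max_{[\tau,T]}v}{v(t_{k-1})}.
\end{equation}
\end{lemma}

\begin{proof}
We have $w=1+O(T)$, and \eqref{c} gives
\begin{equation}\label{c:descending}
c_i\gtrsim v(t_{i-1})h_i^{-3}\quad\forall\,i\in[1,n].
\end{equation}
If $h_0=2h_1$, then $c_0=0$, so $k=0$, and we are done.
Let $h_0=h_1$.
Then all $c_i$ are positive, and $k$ maximizes the ratio.

Given a node $\tau<T$, let $j$ be the last index with $h_j=h(\tau)$.
Then $I_j\subset[\tau,T]$, and by \eqref{g}, \eqref{c} and \eqref{A},
\begin{equation}\label{end:of:run}
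16c_j\le(105+O(T))h_j^{-3}\max_{I_j}v,\quad
g_j\ge\begin{cases}(1-O(T))h_j^2,&j<n,\\(\frac14-O(T))h_j^2,&j=n.\end{cases}
\end{equation}
For $k\ge1$, inequality \eqref{greedy} now follows from $r_j\le r_k$,
\eqref{g:all} and \eqref{c:descending}.

Next, take $\tau=0$, so that $h_j=h_1$.
We have $16c_0\ge105v(0)h_1^{-3}$ and $g_0=(\frac12+O(T))h_1^2$.
If $j<n$, then \eqref{end:of:run} and the first condition in \eqref{hyp} give
$r_j\ge(\frac87-O(T))r_0$.
If $j=n$, then $I_j\subset[T/2,T]$, and the second condition gives
$r_j\ge(2-O(T))r_0$.
So $k\ne0$ when $\gamma$ is small.
By \eqref{g:blocked}, \eqref{c:descending} and the third condition,
every blocked index $i$ satisfies
\[r_i\lesssim\frac{h_1^6}{\min v}\le\frac{\gamma h_1^5}{\max v}\lesssim\gamma r_j.\]
So $k$ is not blocked when $\gamma$ is small.
Since $\de$ is descending, this means $k=n$ or $h_{k+1}\le h_k/2$,
and hence $\psi[\de;k]$ is descending.
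\end{proof}

As a first consequence, the factor in \eqref{upper} is attained for all sizes of $Q$
from order $1$ to order $1/\eps$.

\begin{theorem}\label{thm:sharp}
Fix $T\le\gamma$, and let constants depend on $T$.
Let $h=2^{-m}T$ with $m\ge3$, let $\eps=Th/2$, and let $1\le q\le\gamma/(4h)$.
Let $\de^\circ$ be uniform with step $h$, and let $v$ be the linear spline with
$v(0)=4q$, $v(T/2)=q$ and $v=1$ at all other nodes.
Then $Q\asymp q$ and $J(v)\asymp1$, and the subdivision scheme returns a
discretization $\de$ with
\[C(\de;v)\gtrsim q^{4/5}\eps^{-4}.\]
Both $\de^\circ$ and a uniform refinement of it with $E\le\eps$ have estimated
cost $O(\eps^{-4})$.
\end{theorem}

\begin{proof}
We have $1\le v\le4q$ and $\int_0^Tv\,dt\le T+3qh\lesssim1$, so $J(v)\asymp1$.
Taking $t=T/4$ shows that $U(v)\asymp q$, and $(e^T-1)/\eps\ge q$.
A uniform refinement with step $h'\le h$ has $E\lesssim h'$ and
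$C\lesssim(h')^{-4}\int_0^Tv\,dt$, which proves the last statement.

By Lemma \ref{lem:barrier}, all discretizations generated by the scheme are
descending.
By \eqref{E:descending}, the interval $[T/2,T/2+h]$ is bisected at some point.
At that moment, \eqref{greedy} gives $h(3T/4)^5\lesssim h^5/q$.
All intervals of $\de$ in $[3T/4,T]$ therefore have length $O(hq^{-1/5})$,
and \eqref{def:C} yields the lower bound.
\end{proof}

\section{A system on which adaptivity increases the complexity}\label{sec:example}

In Theorem \ref{thm:sharp}, we were free to choose $v$ for each $\eps$.
We now construct one inclusion whose computed cost profiles have two peaks
at all scales.

\subsection{The system}

Let $K\ge1$, let $T<1$ be a power of two, and define
\begin{equation}\label{system}\begin{gathered}
F(x):=\{0\}\times[1,1+a(x)],\\
a(x):=\min\big\{1,\tfrac12\max\{0,x_1-|x_2-T/2|\}\big\}.
\end{gathered}\end{equation}
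Then $L=1$ and $P=2$.
With $p_i:=i^{-1/3}$, let $X_0$ be the union of
\begin{itemize}
\item[i)] the \emph{base} $[0,5]\times\{0\}$ and the \emph{post} $\{5\}\times[0,1]$,
\item[ii)] the \emph{teeth} $\{p_i\}\times[0,p_i]$ for $i=1,2,\ldots$, and
\item[iii)] the \emph{shelves} $[5,5+K]\times\{u\}$ for
$u\in\{0,1,2^{-3},3^{-3},\ldots\}$.
\end{itemize}
This set is compact and path-connected, and we have $d_R=d_F=1$.

The shelves are expensive at $t=0$, but merge quickly.
The short teeth move upwards and become expensive only near $t=T/2$,
when they cross the tip of the wedge $\{a>0\}$ together.
Both peaks are narrow, so they add little to the cost of a uniform discretization.

\medskip

In Lemmas \ref{lem:blocks} to \ref{lem:run}, all $h_k$ are powers of two,
and $T$ is sufficiently small depending on $K$.
Constants do not depend on $K$ or $T$, and $o(1)$ refers to $T\to0$ for fixed $K$,
uniformly in $\de$.

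\subsection{Counting the grid points}

In this subsection, $\de$ is descending, and we write $H:=h_1$ and
$\rho:=\rho_0$, so that $4H^2\le\rho\le16H^2\le16TH$.
Recursion \eqref{recursion} preserves unions.
The set obtained at step $k$ from a part of $X_0$ is called the \emph{image}
of that part.

A \emph{block} is a finite set of grid points that occupies consecutive columns,
and consecutive rows in each of them, such that all columns start in the same row
and their heights are nondecreasing from left to right.

\begin{lemma}\label{lem:blocks}
The following statements hold.
\begin{itemize}
\item[a)] A block $M$ with $m$ columns and $m'$ rows has $\#D(M)\le8(m+m'+2)$.
\item[b)] The map $\Phi_k$ takes blocks in $\Delta_{\rho_k}$ to blocks in
$\Delta_{\rho_{k+1}}$.
\item[c)] If $x\in M_k$ lies in the image of $z\in X_0$, then
$|x_1-z_1|\le2\rho$ and $|x_2-z_2-t_k|\lesssim T(z_1+H)$.
\item[d)] For $k<n$, we have
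$\hat v_k\asymp\rho_k\sum_{x\in D(M_k)}\big(a(x)+\rho_k/h_{k+1}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let the columns contain $n_1\le\ldots\le n_m=m'$ points.
Exactly $\sum_{i\le m}n_i+4n_m+4(m+4)$ grid points have a $5\times5$ neighborhood
that meets $M$.
For at least $\sum_{i\le m-4}n_i-4m$ of them, it is contained in $M$.
The difference is at most $8(m+m'+2)$.

b) With $h=h_{k+1}$, the set $\Phi_k(x)$ consists of the points of
$\Delta_{\rho_{k+1}}$ in
\begin{equation}\label{rectangle}
x+(0,h)+[-\alpha_k,\alpha_k]\times[-\alpha_k,ha(x)+\alpha_k],
\end{equation}
where $\frac12\rho_k\le\alpha_k\le\frac58\rho_k$.
The rectangles of neighboring points overlap, and $x_2+ha(x)$ is nondecreasing in
both $x_1$ and $x_2$.
Their union over a block is thus a region with a flat bottom and a nondecreasing top,
and its grid points form a block.

c) Since $h/\rho_{k+1}=1/(4h)$ is an integer, $x+(0,h)$ is a grid point.
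Relative to it, a step can move a point sideways or downwards only if
$\rho_{k+1}<\rho_k$, and then by at most $\frac58\rho_k$.
Including the initial rounding, such moves add up to at most
$\frac12\rho+\frac58\cdot\frac43\rho\le2\rho$.
Hence $a\le z_1/2+\rho$ along the way, and the upward moves add up to at most
\[\tfrac\rho2+T(\tfrac{z_1}2+\rho)+\sum_{k=0}^{n-1}\rho_k\lesssim T(z_1+H).\]

d) By \eqref{rectangle}, we have
$\#\Phi_k(x)\asymp\rho_k(ha(x)+\rho_k)\rho_{k+1}^{-2}$.
Insert this into \eqref{surrogates}.
\end{proof}

These tools give the estimates we need for the cost profile.

\begin{lemma}\label{lem:counts}
We have
\begin{equation}\label{vR}
H^{-1}\lesssim\hat v_{R,k}\le4\hat v_{R,0}\lesssim H^{-1}\quad\forall\,k\in[0,n].
\end{equation}
For $k\in[0,n-1]$, we have
\begin{equation}\label{v:all}
1\lesssim\hat v_k\lesssim\frac{K}{(t_k+H^2)^{1/4}}
+\frac1{|t_k-T/2|+H^{1/2}}+\frac{h_k^2}{Hh_{k+1}}.
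\end{equation}
Moreover,
\begin{equation}\label{v:peaks}
\hat v_0\gtrsim KH^{-1/2},\quad\text{and}\quad
\hat v_k\gtrsim H^{-1/2}\ \text{if}\ t_k=T/2.
\end{equation}
\end{lemma}

\begin{proof}
The gaps $p_i-p_{i+1}\sim\frac13i^{-4/3}$ are decreasing.
Let $N(u)$ be the number of gaps larger than $u$, and let
$S(u):=\sum_{i\le N(u)}p_i$.
As $u\to0$,
\[N(u)\sim(3u)^{-3/4}\quad\text{and}\quad S(u)\sim\tfrac{\sqrt3}2u^{-1/2}.\]
In particular, $p_i\gtrsim\rho^{1/4}\asymp H^{1/2}$ for $i\le N(\rho)$.

\medskip

\textit{Step 1: Upper bounds.}
We write $M_k$ as a union of blocks.
By Lemma \ref{lem:blocks} b) and c), the image of tooth $i\le N(\rho)$ is a block
with $m+m'+2\le(1+O(T))p_i/\rho_k$.
The remaining teeth have gaps of at most $\rho$, so their joint image is a single block
for $k=0$, and hence for all $k$.
This block and the images of the base and the post have diameter $O(1)$.

Near the shelves, we have $a=1$, so their images are rectangles of diameter $O(K)$
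that occupy the same columns.
For $k=0$, shelves with gaps of at most $\rho$ merge into one rectangle.
For $k\ge1$, the image of the shelf at height $u$ extends at least from
$u+t_k+\rho/2$ to $u+2t_k-\rho/2$.
Since $t_k\ge H\ge2\rho$, shelves with gaps of at most $t_k/2$ merge.
The $i$-th gap is of order $i^{-4}$, so $O((t_k+H^2)^{-1/4})$ rectangles remain.

Now \eqref{subadditive} and Lemma \ref{lem:blocks} a) give
\begin{equation}\label{count:upper}
\rho_k\#D(M_k)\le(8+O(T))S(\rho)+O(K\rho^{-1/4})=(8+o(1))S(\rho).
\end{equation}
If $M$ is the image of tooth $i\le N(\rho)$, then all $x\in D(M)$ satisfy
$x_1\le2p_i$ and $|x_2-t_k|\le2p_i$.
Hence $a\le p_i$ on $D(M)$, and $a=0$ there unless $|t_k-T/2|\le4p_i$.
Since $\sum_{i\le u}p_i^2\le3u^{1/3}$, these teeth contribute at most a constant times
\[\min\{N(\rho)^{1/3},|t_k-T/2|^{-1}\}\lesssim(|t_k-T/2|+H^{1/2})^{-1}\]
to $\rho_k\sum_{x\in D(M_k)}a(x)$.
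The other blocks contribute $O(K(t_k+H^2)^{-1/4})$, because $a\le1$.
Together with \eqref{count:upper} and Lemma \ref{lem:blocks} d), this proves the
upper bound in \eqref{v:all}.

\medskip

\textit{Step 2: Lower bounds for $k=0$.}
A tooth $i\le N(6\rho)$ is more than $6\rho$ away from all other teeth.
Choose a grid column within $\rho/2$ of $p_i$, and let $x$ be a grid point within
$2\rho$ of this column with $0<x_2\le p_i$.
Of the five points of $B_{2\rho}(x)$ in the row of $x$, at least one and at most two
belong to $M_0$.
Hence $x\in D(M_0)$.
Different teeth yield different points, so
\[\rho\,\#D(M_0)\ge5\sum_{i\le N(6\rho)}(p_i-\rho)
=\big(\tfrac5{\sqrt6}-o(1)\big)S(\rho).\]
Since $8\sqrt6/5<4$, this and \eqref{count:upper} prove the last two inequalities in
\eqref{vR}.
Likewise, the number of shelves that are more than $6\rho$ away from all others
is of order $\rho^{-1/4}$.
Each yields at least a constant times $K/\rho$ points of $D(M_0)$ with $a=1$.
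This proves the first part of \eqref{v:peaks}.

\medskip

\textit{Step 3: Lower bounds for all $k$.}
Let $i\le N(6\rho)$, and consider a row of $\Delta_{\rho_k}$ with
$x_2-t_k\in[p_i/4,p_i/2]$.
The image of tooth $i$ meets this row, because it is a block that contains the
translate of its initial image by $(0,t_k)$.
The row contains no point of $M_k$ with $p_i+2\rho<x_1<p_i+4\rho$.
Indeed, by Lemma \ref{lem:blocks} c), such a point could only come from the base,
and it would satisfy $x_2-t_k=O(Tp_i)$.
So the row contains a point $x\in D(M_k)$ with $|x_1-p_i|\le2\rho$.

The number of these rows is of order $p_i/\rho_k$.
Thus $\hat v_{R,k}\gtrsim S(6\rho)\gtrsim H^{-1}$.
If $i=1$ or $t_k=T/2$, then $a(x)\ge p_i/8$ at the points just found.
By Lemma \ref{lem:blocks} d), we obtain $\hat v_k\gtrsim1$ for all $k<n$, and
\[\hat v_k\gtrsim\sum_{i\le N(6\rho)}p_i^2\gtrsim H^{-1/2}\quad
\text{if}\ t_k=T/2.\qedhere\]
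\end{proof}

\subsection{Following the adaptive method}

We use the thresholds $\eps_\ell=2^{-\ell}$.
Consecutive powers of two are also the thresholds reported in \cite[Table 1]{RW}.
The discretization $\de^{(\ell)}$ does not depend on $\ell_{\max}\ge\ell$,
so we may consider one infinite run.

\begin{lemma}\label{lem:start}
The first round that performs a subdivision returns
$\de^*:=(\frac T2;\frac T2,\frac T2)$.
\end{lemma}

\begin{proof}
Up to a factor $1+O(T)$, the values of $E$ at $\de^{(0)}=(T;T)$, $(\frac T2;T)$,
$(T;\frac T2,\frac T2)$ and $\de^*$ are $6T^2$, $5T^2$, $\frac{11}2T^2$ and
$\frac52T^2$.
The first threshold that causes a subdivision is therefore $4T^2$, and it suffices
to show that the second step produces $\de^*$.
At $(T;\frac T2,\frac T2)$, we have $c_0=0<c_1,c_2$, so index $0$ is selected.
Consider $(\frac T2;T)$.
The cost profile of $\de^{(0)}$ has $\hat v_{F,1}=\hat v_{F,0}$,
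so $v\le4v(0)$ by \eqref{vR}.
By \eqref{c},
\[16c_1\le32s(T)v(0)T^{-3}<240s(T)v(0)T^{-3}=16c_0.\]
By \eqref{g}, we have $g_1=(\frac54+O(T))T^2$ and $g_0=(\frac38+O(T))T^2$.
So index $1$ is selected, whatever the sign of $c_1$.
\end{proof}

From then on, the method never leaves the situation of Lemma \ref{lem:barrier}.

\begin{lemma}\label{lem:run}
Let $K$ be a sufficiently large absolute constant.
From $\de^*$ on, every discretization generated by the adaptive method,
including the intermediate ones, is descending, satisfies $h_n\ge h_1^{8/7}$,
and satisfies \eqref{hyp} with the cost profile in use.
\end{lemma}

\begin{proof}
The first two properties hold for $\de^*$.
Assume that they hold for $\de^{(\ell)}$, and let $H\le T/2$ be its first step and
$v:=v^{(\ell)}$.
The last term in \eqref{v:all} is $O(H^{-1/7})$.
For $T\le K^{-4}$, Lemma \ref{lem:counts} therefore gives
$\hat v_0\asymp KH^{-1/2}$ and $\hat v_k\lesssim H^{-1/2}$ for $k\in[1,n-1]$.
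By \eqref{vR}, we have $\hat v_{F,k}\asymp H\hat v_k$.
So we can fix $K$, independently of $T$ and $\ell$, such that
$\hat v_{F,k}\le\hat v_{F,0}/16$ for all $k\in[1,n]$.

Using \eqref{vR} again, we find $v\le v(0)/4$ on $[H,T]$ and
\[v(uH)\le(1+3u)(1-u+\tfrac u{16})v(0)\le(\tfrac43+\tfrac14)v(0)
\quad\forall\,u\in[0,1].\]
This proves the first two conditions in \eqref{hyp}.
Moreover,
\begin{equation}\label{v:range}
1\lesssim v\lesssim KH^{-1/2}.
\end{equation}
For small $T$, it follows that $\max v\le h_1^{-2/3}\min v$ for all $h_1\le H$,
which implies the third condition throughout the round.
By Lemma \ref{lem:barrier}, all discretizations in this round are descending.

Suppose that an index $k\ge1$ with $h_k<2h_1^{8/7}$ is selected.
Then \eqref{greedy} with $\tau=0$ gives
$h_1^5\lesssim h_1^{40/7-2/3}=h_1^{5+1/21}$, which is false for small $T$.
Since $h_1$ never increases, the inequality $h_n\ge h_1^{8/7}$ is preserved.
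The lemma follows by induction.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
There exist $K$ and $T$ such that the following holds for inclusion \eqref{ODI}
with $F$ from \eqref{system} and $X_0$ as above.
For all sufficiently large $\ell_{\max}$ and $\eps:=2^{-\ell_{\max}}$,
the last round of the adaptive method with thresholds $\eps_\ell=2^{-\ell}$
has exact cost
\[\hat C(\de^{(\ell_{\max})})\gtrsim\eps^{-22/5},\]
whereas there is a uniform discretization $\de$ with $E(\de)\le\eps$ and
\[\hat C(\de)\lesssim\eps^{-4}\log(1/\eps).\]
The constants depend only on $K$ and $T$.
\end{theorem}

\begin{proof}
Fix $K$ and $T$ such that the preceding lemmas hold.
A uniform discretization with step $h=2^{-m}T$ is descending and has $E\lesssim h$,
so we can achieve $E\le\eps$ with $h\asymp\eps$.
By \eqref{surrogates} and \eqref{v:all}, its cost is
\[\hat C\lesssim h^{-4}\sum_{k=0}^{n-1}h\hat v_k\lesssim h^{-4}\log(1/h).\]

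We turn to the discretizations generated by the adaptive method from $\de^*$ on,
and write $h_*:=h(T/2)$.
Call a step \emph{critical} if it bisects the interval that starts at $T/2$.
The number $h_*$ is halved in critical steps and is constant otherwise,
and $h(\tau)$ never increases.
Hence an estimate $h(\tau)\lesssim h_*^\theta$ with fixed $\tau$ and $\theta>0$
holds throughout the run as soon as it holds just before each critical step with
sufficiently small $h_*$.
We use this three times.

\medskip

\textit{Step 1: The first half stays coarse.}
Consider a critical step in round $\ell$, let $H$ be the first step of
$\de^{(\ell)}$, and let $v:=v^{(\ell)}$.
By \eqref{v:peaks}, we have $v(T/2)\gtrsim H^{-1/2}$, so \eqref{greedy} gives
\begin{equation}\label{critical}
h(\tau)^5\lesssim h_*^4h_1H^{1/2}\max_{[\tau,T]}v
\end{equation}
for all nodes $\tau<T$.
With $\tau=0$ and \eqref{v:range}, we obtain $h_1\lesssim h_*$.
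By \eqref{E:size} and \eqref{E:descending}, it follows that
\begin{equation}\label{comparable}
h_1\asymp h_*\asymp E(\de)
\end{equation}
throughout the run.
Before any step of round $\ell$, we have
$E(\de^{(\ell)})\le\eps_\ell=2\eps_{\ell+1}<2E(\de)$, and thus $H\asymp h_*$.
In particular, $5T/8$ and $3T/4$ are nodes of $\de^{(\ell)}$ when $h_*$ is small,
and \eqref{critical} becomes
\begin{equation}\label{critical:2}
h(\tau)\lesssim h_*^{11/10}\big(\max_{[\tau,T]}v\big)^{1/5}.
\end{equation}

\textit{Step 2: The last quarter becomes too fine.}
At the nodes of $\de^{(\ell)}$ in $[5T/8,T)$, the first two terms on the right of
\eqref{v:all} are $O(1)$.
The third is $O(H^{-1/7})$ by Lemma \ref{lem:run}.
In view of \eqref{vR}, we get $v\lesssim H^{-1/7}$ on $[5T/8,T]$, and
\eqref{critical:2} shows that
\[h(5T/8)\lesssim h_*^{11/10-1/35}=h_*^{15/14}\]
throughout the run.
We apply this to $\de^{(\ell)}$ itself.
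At its nodes in $[3T/4,T)$, the third term in \eqref{v:all} is at most a constant
times $H^{15/7-1-8/7}=1$.
Hence $v\lesssim1$ on $[3T/4,T]$, and \eqref{critical:2} shows that
$h(3T/4)\lesssim h_*^{11/10}$ throughout the run.

\medskip

\textit{Step 3: The cost.}
For $\de^{(\ell_{\max})}$, statement \eqref{comparable} gives $h_*\lesssim\eps$,
so all its intervals in $[3T/4,T]$ have length $O(\eps^{11/10})$.
By \eqref{surrogates} and the lower bound in \eqref{v:all},
\[\hat C(\de^{(\ell_{\max})})\gtrsim\sum_{3T/4\le t_k<T}h_{k+1}^{-3}
\ge\tfrac T4\,h(3T/4)^{-4}\gtrsim\eps^{-22/5}.\qedhere\]
\end{proof}

\begin{remark}
The infinite length of $X_0$ allows one system to serve all tolerances.
For a given $\eps$, both computations see $X_0$ only through finitely many finite
sets $M_0$.
Keeping the base, the post, and enough teeth and shelves to reproduce these sets,
we obtain a finite union of segments for which both costs are unchanged.
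\end{remark}

\section{Conclusion}

The performance of greedy refinement for planar boundary tracking depends on the
shape of the cost profile.
If $v/w$ is monotone or unimodal, then the estimated cost added by a round is
at most an absolute constant times the lower bound of Proposition \ref{prop:lower}.
This is consistent with the good performance in \cite[Example 7.1]{RW},
where the exact reachable sets and velocity sets grow in time.
If $v/w$ has two peaks, then a round can lose the factor $Q^{4/5}$, and no more.
Theorem \ref{thm:main} shows that such a loss can occur in the exact cost of the
complete method, and that it can make the method slower than uniform refinement
by a power of the tolerance.

\medskip

Our example needs a very small $T$, and we do not know at which tolerances
similar effects become visible in practice.
Theorem \ref{thm:upper} and Corollary \ref{cor:repair} bound only the estimated cost.
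It remains open under which conditions the modified rule is also near-optimal for
the exact cost, and what the sharp exponents are in higher dimensions.

\end{document}
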